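\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\nn}{\mathbf{n}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}
\title{A counting proof of the consistency of Bayesian inference of resolved phylogenetic trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian methods in phylogenetics commonly report the tree topology of highest posterior probability. Steel showed that this estimate is statistically consistent for fully resolved trees, as a case of a general theorem on recovering a discrete parameter in the presence of nuisance parameters. This note proves that theorem, in full generality, in a few lines from the multinomial expansion. Any vector of site pattern counts that misleads the estimator has exponentially small probability, and there are only polynomially many such vectors. No law of large numbers, relative entropy, convexity or compactness is needed. The argument also gives an explicit error bound, and almost sure convergence of the posterior probability of the true tree to 1.
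\end{abstract}

\begin{keyword}
Bayesian phylogenetics \sep statistical consistency \sep multinomial distribution \sep method of types
\end{keyword}
\end{frontmatter}

\section{Introduction}

A basic requirement of a tree reconstruction method is that it should recover the generating tree from sufficiently long sequences. The simulations of \citet{kol} raised the question of whether Bayesian inference meets this requirement. \citet{steel} showed that it does for fully resolved trees, under an identifiability condition and mild assumptions on the priors. His proof compares four probability distributions, two of which are obtained by compactness arguments. It then combines the law of large numbers with a perturbation lemma based on Pinsker's inequality.

The theorem can also be derived from the posterior consistency theory of \citet{fre} and \citet{sch}. The shortest route of this kind that we know is Theorem 3.9 of \citet{choi}, which controls the wrong models by a uniform law of large numbers and relies on a separate Kullback--Leibler lemma for the true model. For finitely many outcomes one can instead express the likelihood through relative entropy, as do \citet{dia} and \citet{gan} for posteriors, and \citet{ss} for maximum likelihood. A consistency proof along any of these lines has two tasks: to show that the sample is typical, and to compare likelihoods on typical samples, uniformly over the wrong parameters.

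Here we replace both tasks by one algebraic inequality, Eqn.~(\ref{key}), which holds for every sample. The ingredients are classical. Summing over count vectors is the `method of types' \citep{hoe,csi}. The identity $pq=\min(p,q)\max(p,q)$ is the usual device for proving Le Cam's inequality between affinity and variational distance \citep[Section 2.4]{tsy}, and (\ref{key}) could also be deduced from that inequality. Restricting the prior to a neighbourhood of the true parameter is standard, and is a step in Steel's proof too. Finally, \citet{wal} sums square roots over pieces of the parameter space, much as we do over pieces of the sample space. Our contribution is the way these are combined, which we have not seen elsewhere. The proof does not depend on any cited result.

\section{A general result}

We use the setting of \citet{steel}. Let $A$ and $U$ be finite sets. Each $a\in A$ has a set $\Theta(a)$ of nuisance parameters, which is open in some Euclidean space, and each $\theta\in\Theta(a)$ gives a probability distribution $p_{(a,\theta)}$ on $U$. The prior consists of a probability distribution $\pi$ on $A$ and a probability density $f_a$ on each $\Theta(a)$. For trees, $a$ is a binary topology, $\theta$ lists its branch lengths and any substitution parameters, and $U$ is the set of site patterns.

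Write $d(p,q)=\sum_{u\in U}|p(u)-q(u)|$. Steel's conditions on $a\in A$ are:
\begin{itemize}
\item[(C1)] $\pi(a)>0$;
\item[(C2)] $f_a$ is continuous, bounded and positive on $\Theta(a)$;
\item[(C3)] for each $u\in U$, $p_{(a,\theta)}(u)$ is a continuous, positive function of $\theta\in\Theta(a)$;
\item[(C4)] $\inf_{\theta'\in\Theta(b)}d(p_{(a,\theta)},p_{(b,\theta')})>0$ whenever $\theta\in\Theta(a)$ and $b\neq a$.
\end{itemize}

Given observations $u_1,\ldots,u_k\in U$, the \emph{maximum a posteriori} (MAP) estimator returns an element $b\in A$ that maximizes
\begin{equation}
\label{map}
\pi(b)\int_{\Theta(b)}\prod_{i=1}^k p_{(b,\theta)}(u_i)\,f_b(\theta)\,d\theta,
\end{equation}
with ties broken in any way. Let $P(a,\theta_0,k)$ be the probability that it returns $a$ when the observations are drawn independently from $p_{(a,\theta_0)}$. The following is Theorem 1 of \citet{steel}, with an error bound added.

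\begin{theorem}
\label{main}
Suppose that (C1)--(C4) hold for every element of $A$. For each $a\in A$ and $\theta_0\in\Theta(a)$, there are constants $c>0$ and $\lambda\in(0,1)$ such that, for all $k\geq 1$,
\[
1-P(a,\theta_0,k)\leq (k+1)^{|U|}\lambda^k/\sqrt{c}.
\]
In particular, $\lim_{k\to\infty}P(a,\theta_0,k)=1$.
\end{theorem}

\noindent\emph{Proof.}
Put $p=p_{(a,\theta_0)}$. By (C4) and the finiteness of $A$, we can fix $\lambda\in(0,1)$ with
\[
1-\tfrac14 d(p,p_{(b,\theta)})^2\leq\lambda^3
\quad\text{for all } b\neq a \text{ and } \theta\in\Theta(b).
\]
A \emph{count vector} $\nn=(n_u:u\in U)$ records how often each outcome occurs among the $k$ observations. For any function $g:U\to[0,\infty)$, let
\[
M_\nn(g)=k!\prod_{u\in U}\frac{g(u)^{n_u}}{n_u!},
\]
so that $M_\nn(p)$ is the probability of observing $\nn$. Multiplying (\ref{map}) by the multinomial coefficient, which does not depend on $b$, shows that the MAP estimator maximizes
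\[
W_\nn(b)=\pi(b)\int_{\Theta(b)}M_\nn(p_{(b,\theta)})\,f_b(\theta)\,d\theta.
\]

\subsection{Lower bound for the true parameter}

By (C3), the set $N=\{\theta\in\Theta(a):p_{(a,\theta)}(u)>\lambda p(u)\text{ for all }u\}$ is open and contains $\theta_0$. So $c:=\pi(a)\int_N f_a(\theta)\,d\theta$ is positive, by (C1) and (C2). Integrating over $N$ alone gives
\begin{equation}
\label{lower}
W_\nn(a)\geq c\,\lambda^k M_\nn(p).
\end{equation}

\subsection{Upper bound for the other parameters}

Since $M_\nn(g)$ is one term in the multinomial expansion of $(\sum_u g(u))^k$, it is at most $(\sum_u g(u))^k$. Let $q$ be any probability distribution on $U$. The functions $\max(p,q)$ and $\min(p,q)$ equal $\frac12(p+q\pm|p-q|)$, so their sums over $U$ are $1\pm\frac12 d(p,q)$. Their product is $pq$, and hence
\begin{equation}
\label{key}
M_\nn(p)M_\nn(q)=M_\nn(\max(p,q))\,M_\nn(\min(p,q))
\leq\bigl(1-\tfrac14 d(p,q)^2\bigr)^k.
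\end{equation}
For $q=p_{(b,\theta)}$ with $b\neq a$, the right side is at most $\lambda^{3k}$. Integrating against the prior gives
\begin{equation}
\label{upper}
M_\nn(p)\sum_{b\neq a}W_\nn(b)\leq\lambda^{3k}.
\end{equation}

\subsection{Counting the errors}

If the estimator can return a wrong answer on $\nn$, then $W_\nn(a)\leq W_\nn(b)$ for some $b\neq a$. In that case (\ref{lower}) and (\ref{upper}) give
\[
c\,\lambda^k M_\nn(p)^2\leq M_\nn(p)W_\nn(a)\leq M_\nn(p)W_\nn(b)\leq\lambda^{3k}.
\]
Thus each such $\nn$ occurs with probability $M_\nn(p)\leq\lambda^k/\sqrt c$. There are at most $(k+1)^{|U|}$ count vectors, since each $n_u$ lies in $\{0,\ldots,k\}$, and the theorem follows.\hfill$\Box$

\section{Posterior support for the true tree and its clades}

In practice one reports the posterior support for a tree as well as the tree itself. The same two bounds control this support.

\begin{corollary}
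In the setting of Theorem~\ref{main}, let $u_1,u_2,\ldots$ be drawn independently from $p_{(a,\theta_0)}$, and let $w_k$ be the posterior probability of $A\setminus\{a\}$ given $u_1,\ldots,u_k$. Then
\[
\EE[w_k]\leq(k+1)^{|U|}\lambda^k/\sqrt c,
\]
and $w_k\to0$ almost surely.
\end{corollary}

\begin{proof}
When the count vector is $\nn$, the value of $w_k$ is
\[
w=\sum_{b\neq a}W_\nn(b)\Big/\sum_{b\in A}W_\nn(b).
\]
Thus $w^2W_\nn(a)\leq wW_\nn(a)\leq\sum_{b\neq a}W_\nn(b)$, and (\ref{lower}) and (\ref{upper}) give
\[
c\,\lambda^k\bigl(wM_\nn(p)\bigr)^2\leq M_\nn(p)\,w^2W_\nn(a)\leq\lambda^{3k}.
\]
So $wM_\nn(p)\leq\lambda^k/\sqrt c$, and summing over $\nn$ gives the bound on $\EE[w_k]$. This bound is summable in $k$. Hence $\sum_k w_k$ has finite expectation and is almost surely finite, which forces $w_k\to0$.
\end{proof}

Suppose that $a$ is a tree. Once $w_k<\frac12$, every clade of $a$ has posterior support above $\frac12$, and every other cluster has support below $\frac12$ (for unrooted trees, use splits in place of clusters). So, almost surely, both the MAP tree and the majority-rule consensus tree of the posterior equal $a$ for all large $k$.

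\section{Concluding comments}

Conditions (C1)--(C3) and the openness of $\Theta(a)$ served only to give $c>0$ in (\ref{lower}). Given (C4) at the true parameter, the proof therefore works for any measurable model and any proper prior that gives positive mass to the pairs $(a,\theta)$ with $p_{(a,\theta)}\geq\lambda p$ pointwise. This allows priors with atoms, and site patterns of probability zero.

Inequality (\ref{key}) also holds however close $q$ is to the boundary of the probability simplex. This case needs care in arguments that take logarithms. For instance, in the arXiv version of \citet{steel}, the proof of Lemma 2 chooses its tolerance $\delta$ using the smallest relevant entry of $q$, while the application requires one $\delta$ for all $q$. No such issue arises here.

The factor $(k+1)^{|U|}$ is crude, since $|U|$ grows exponentially with the number of taxa, and the bound is not intended as a practical guide to sequence length. For convergence rates in specific Bayesian phylogenetic models, see \citet{kir}.

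\end{document}
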